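\documentclass[twoside]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{\sc predetermined order sizes in optimal execution with exponential price impact and a fixed fee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor unwinds a position over an infinite horizon, pays a fee $k$ per sale, and multiplies the price by $e^{-\lambda\zeta}$ when selling $\zeta$ shares. The unaffected price is a geometric Brownian motion, or an exponential L\'evy process without upward jumps, whose mean growth rate is below the discount rate. We ask whether the order sizes need to react to the price. For initial prices below a free boundary, which is proportional to $k$, they do not, and we solve the problem exactly. There the sizes depend on neither the price nor the fee, every sale raises the same amount of cash, and the number of orders is the inventory divided by an explicit constant, rounded up or down. The boundary oscillates indefinitely, and for a range of parameters it has infinitely many jumps. For arbitrary initial prices we prove that the best strategy with predetermined sizes loses at most $2k$, uniformly in all parameters.
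\end{abstract}

\section{Introduction}

A seller who moves the price gains by cutting a large order into pieces, and a fee per order limits how far this should go. The first effect is the subject of the execution literature that began with \citet{BL} and \citet{AC}. \citet{LMP} combine both effects in an impulse control problem and characterize its value as a viscosity solution. \citet{Junca} does the same for liquidation over an infinite horizon. For geometric Brownian motion with exponential impact he finds the value explicitly when the fee is zero. With a positive fee he computes it numerically, and he leaves its regularity open.

Several related problems have since been solved in closed form. \citet{GZ} treat the same price and impact with proportional costs, \citet{HMP} restrict trading to Poisson times, \citet{BBF} make the impact transient, and \citet{FK} consider additive impact on Gaussian prices. None of these models has a fixed fee. For fixed fees the explicit results known to us are either asymptotic, as in \citet{AMS}, or concern a one-dimensional state, as in \citet{HSZ}.

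The closest ideas come from real options. \citet{Dixit} chooses among mutually exclusive projects by comparing the coefficients of the associated perpetual calls. \citet{DMV} show that this rule is right at low prices, while at higher prices it can pay to wait and see which project is better. \citet{KMP} compare investing at once with investing in stages. We use Dixit's comparison, with a whole sequence of orders as the project. The number and sizes of the orders are then free, each order changes the payoff of all later ones, and the investor may revise the plan at any time.

In this paper we ask how much that freedom of revision is worth in Junca's example. We keep exponential impact with coefficient $\lambda$, allow the price to have downward jumps, and assume that its mean growth rate is below the discount rate $\beta$. Let $\nu>1$ be the exponent for which the discounted $\nu$-th power of the unaffected price is a martingale, and let $\zeta_*\in(0,1)$ solve $1-\zeta_*=e^{-\nu\zeta_*}$. We prove the following for an inventory $x$ and a fee $k>0$.
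\begin{itemize}
\item Up to a boundary price $b(x)$, proportional to $k$, revision is worthless. The optimal sizes do not depend on the price or the fee, every sale raises $\nu k/(\nu-1)$, and no two sales are simultaneous (Theorem \ref{exact}).
\item In that region the number of orders is $\lambda x/\zeta_*$ rounded up or down (Theorem \ref{count}). The value is $C^1$ there if $\nu\geq5/2$, but not if $\nu\leq2$. For $\nu<2$ the boundary jumps whenever an order is added (Theorem \ref{regular}).
\item At every initial price, revision is worth at most $2k$, however many orders are needed (Theorem \ref{twofees}).
\end{itemize}
We do not determine the exactly optimal strategy above $b(x)$.

Section 2 sets up the model and the strategies with predetermined sizes. Section 3 solves the problem below the boundary, and Section 4 studies the number of trades and the regularity of the solution. Section 5 treats arbitrary prices. We end with an example and conclusions.

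\section{Impulse control model}

We work on a filtered probability space satisfying the usual conditions. The unaffected price is $S_t=pe^{Y_t}$, where $p>0$ and $Y$ is a L\'evy process for the filtration. We assume that $Y$ has no positive jumps and is not almost surely non-increasing. Put $\kappa(u)=\log\E[e^{uY_1}]$ for $u\geq0$, and assume throughout that
$$\beta>\max\{0,\kappa(1)\},\qquad k>0,\qquad\lambda>0.$$
The equation $\kappa(\nu)=\beta$ has a unique positive root, and $\nu>1$. The process $e^{-\beta t}S_t^\nu$ is a martingale. The first passage time $\rho_d=\inf\{t:S_t\geq d\}$ satisfies
\begin{equation}\label{passage}
\E[e^{-\beta\rho_d}]=(p/d)^\nu,\qquad S_{\rho_d}=d\ \text{ on }\{\rho_d<\infty\},\qquad d\geq p,
\end{equation}
and $S$ leaves any open interval containing $p$ through its finite upper end with positive probability \citep[Chapters 3 and 8]{Kyp}. For the geometric Brownian motion $dS=\mu S\,dt+\sigma S\,dB$ we have $\kappa(u)=\mu u+\frac12\sigma^2u(u-1)$.

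A strategy consists of stopping times $\tau_1\leq\tau_2\leq\cdots$, of which almost surely only finitely many are finite, and $\mathcal F_{\tau_n}$-measurable sizes $\zeta_n\geq0$ with $\sum\zeta_n\leq x$. Each order is paid at the price just after its own impact, so its gross revenue is
$$r_n=\zeta_nS_{\tau_n}e^{-\lambda(\zeta_1+\cdots+\zeta_n)}.$$
The value function is
$$V(x,p)=\sup\E\Big[\sum_{\tau_n<\infty}e^{-\beta\tau_n}(r_n-k)\Big].$$
The value at $(x,p)$ with coefficient $\lambda$ equals the value at $(\lambda x,p/\lambda)$ with coefficient $1$. \emph{We take $\lambda=1$ until Section 6.} The intervention operator is
$$\mathcal MZ(x,p)=\sup_{0\leq\zeta\leq x}\{Z(x-\zeta,pe^{-\zeta})+\zeta pe^{-\zeta}-k\},$$
and the trade region is $\{V=\mathcal MV\}$.

\subsection{Upper bounds}

\begin{lemma}\label{verif}
Let $Z\geq0$ be continuous, and let $e^{-\beta t}Z(x,S_t)$ be a supermartingale for every $x$ and every initial price. Suppose that
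$$D(x,p,\zeta):=Z(x,p)-Z(x-\zeta,pe^{-\zeta})-\zeta pe^{-\zeta}+k\geq0,\qquad0\leq\zeta\leq x.$$
Then the payoff of any strategy is at most $Z(x,p)-\E[\sum e^{-\beta\tau_n}D_n]$, where $D_n$ is the value of $D$ at the $n$-th trade.
\end{lemma}
\begin{proof}
Between trades the discounted value of $Z$ at the current state is a non-negative supermartingale, by the strong Markov property. At the $n$-th trade $Z$ falls by $r_n-k+D_n$. Optional sampling gives
$$\E\Big[\sum_{n\leq m}e^{-\beta\tau_n}(r_n-k+D_n)\Big]\leq Z(x,p).$$
The function $Z=xp$ satisfies the hypotheses even with zero fee, so the expected discounted gross revenue is at most $xp$. If the expected discounted fees are infinite, the payoff is $-\infty$. Otherwise apply monotone convergence to the three sums separately.
\end{proof}

\subsection{Ladders and perpetual calls}

Set
$$r_*=\frac{\nu k}{\nu-1},\qquad C_0(r)=\frac{r_*}{\nu}\Big(\frac r{r_*}\Big)^\nu,\qquad
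C(r)=\begin{cases}C_0(r),&r\leq r_*,\\ r-k,&r\geq r_*.\end{cases}$$
Here $C$ is the classical value of a perpetual call with strike $k$. By convexity $C_0(r)\geq r-k$, with equality only at $r_*$. Also $0\leq C'\leq1$, and $C(r)/r^\nu$ is non-increasing.

A \emph{schedule} for $x$ is a finite deterministic sequence of positive blocks $\zeta_1,\dots,\zeta_n$ with total at most $x$. Write $s_i=\zeta_1+\cdots+\zeta_i$ and $a_i=\zeta_ie^{-s_i}$. If $a_1\geq\cdots\geq a_n$, the associated \emph{ladder} sells block $i$ at the first time that $a_iS_t\geq r_*$. These times are ordered, and by \eqref{passage} the payoff is $\sum C(a_ip)$. Define
$$\bar V(x,p)=\sup\sum_iC(a_ip),$$
where the supremum is over all schedules, ordered or not.

\begin{prop}\label{sort}
Let $f$ be continuous and strictly increasing, with $f(0)=0$. Among schedules with at most $m$ blocks, $\sum f(a_i)$ has a maximizer, and every maximizer satisfies $a_1\geq a_2\geq\cdots$. In particular $\bar V$ is the supremum of the payoffs of ladders, and $\bar V\leq V$.
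\end{prop}
\begin{proof}
For existence, maximize over the closed simplex and delete the zero blocks. Suppose that consecutive blocks $u,v$ have $a_i<a_{i+1}$, that is, $u':=ue^v<v$. Replace $(u,v)$ by $(ve^{-u'},u')$. Since $(1-e^{-t})/t$ is decreasing, the total falls by
$$\delta=v(1-e^{-u'})-u'(1-e^{-v})>0.$$
The two weights become $e^\delta a_{i+1}$ and $e^\delta a_i$, and all later weights are multiplied by $e^\delta$. This is a strict improvement.
\end{proof}

\section{Optimal strategy below the free boundary}

At low prices all the calls are in their power regime. This leads to the deterministic problem
\begin{equation}\label{F}
F(x)=\sup\sum_i\zeta_i^\nu e^{-\nu s_i},
\end{equation}
in which neither $p$ nor $k$ appears. We call its maximizers \emph{optimal schedules}. Let $F_m(x)$ be the maximum over schedules with at most $m$ blocks.

\subsection{Optimal schedules}

Put $\eta=\nu-1$, $\theta=\eta/\nu$ and
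$$L(t)=t^\eta(1-t),\qquad R(t)=t^\eta e^{-\nu t}.$$
Then $L'(t)=t^{\eta-1}(\eta-\nu t)$ and $R'(t)=e^{-\nu t}L'(t)$, so both functions increase up to $\theta$ and decrease afterwards. For $t>0$ we have $L(t)>R(t)$ exactly when $t<\zeta_*$. Since $L(\theta)/R(\theta)=e^\eta/\nu>1$, it follows that $\theta<\zeta_*$. We may therefore define
$$T:[0,1]\to(\theta,1],\qquad L(T(t))=R(t).$$
This map decreases on $[0,\theta]$, increases on $[\theta,1]$, and has $T(0)=1$. Its only fixed point is $\zeta_*$. Call a schedule \emph{critical} if it has the form
$$(T^{n-1}(t),\dots,T(t),t),\qquad0<t\leq1,$$
and denote its total by $X_n(t)=\sum_{j<n}T^j(t)$. Note that $X_{n+1}(0)=X_n(1)$.

\begin{lemma}\label{critical}
Let $x>0$. Every maximizer for $F_m(x)$ is critical, and its total is $x$ if $x\leq X_m(1)$. The supremum \eqref{F} is attained. Every optimal schedule is critical, has total $x$, and satisfies $a_1>a_2>\cdots$.
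\end{lemma}
\begin{proof}
Take a maximizer for $F_m(x)$. Its last block is at most $1$, since $te^{-t}$ is maximal at $1$. Let $u,v$ be consecutive blocks and $s=u+v$. Varying them with $s$ fixed leaves the other weights unchanged, so $u$ maximizes
\begin{equation}\label{pair}
f(t)=t^\nu e^{-\nu t}+(s-t)^\nu e^{-\nu s}
\end{equation}
on $[0,s]$. Since $f'(t)=\nu e^{-\nu t}(L(t)-R(s-t))$, we get
\begin{equation}\label{foc}
L(u)=R(v),\qquad L'(u)+R'(v)\leq0.
\end{equation}
In particular $u<1$. Suppose that $u\leq\theta$. Then \eqref{foc} gives $v\geq\theta$ and $R(v)=L(u)>R(u)$, hence $v>u$. But then
$$f(u)-f(v)=uR(u)(1-e^{-\nu v})-vR(v)(1-e^{-\nu u})<0,$$
a contradiction. Thus $u>\theta$ and $u=T(v)$.

If the total is less than $x$, there must be $m$ blocks, since otherwise we could append one, and the last block must equal $1$. In that case $x>X_m(1)$.

All blocks but the last exceed $\theta$, so there are fewer than $1+x/\theta$ of them. Hence $F(x)=F_m(x)$ for large $m$, and optimal schedules exist and have total $x$. Their weights are non-increasing by Proposition \ref{sort}. Equality of two consecutive weights means $u=ve^{-v}$. Together with $L(u)=R(v)$ this gives $e^v=1+v$, which is impossible.
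\end{proof}

Since the number of blocks is locally bounded, $F$ is continuous, and limits of optimal schedules are optimal once a vanishing last block is deleted. Separating the first block gives
\begin{equation}\label{bellman}
F(x)=\max_{0\leq\zeta\leq x}e^{-\nu\zeta}\big(\zeta^\nu+F(x-\zeta)\big).
\end{equation}
The positive maximizers are the first blocks of optimal schedules, and the tails of optimal schedules are optimal.

\subsection{Value function}

For $x>0$ define
$$b(x)=\max\Big\{\frac{r_*e^{\zeta_1}}{\zeta_1}:\ \zeta_1\text{ is the first block of an optimal schedule for }x\Big\}.$$

\begin{theorem}\label{exact}
Let $x>0$.
\begin{enumerate}
\item[(i)] If $p\leq b(x)$, then $V(x,p)=\bar V(x,p)=F(x)C_0(p)$, and the ladder of a schedule attaining $b(x)$ is optimal. If $p>b(x)$, then $V(x,p)<F(x)C_0(p)$.
\item[(ii)] Let $p\leq b(x)$. Under every optimal strategy, almost surely, the sizes sold form an initial segment of an optimal schedule, every sale has gross revenue $r_*$, and no two sales are simultaneous.
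\item[(iii)] If the optimal schedule for $x$ is unique, then $b(x)$ is the lowest price $p$ for which $(x,p)$ is in the trade region.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z_0(x,p)=F(x)C_0(p)$, so that $e^{-\beta t}Z_0(x,S_t)$ is a martingale. With $r=\zeta pe^{-\zeta}$, the function $D$ of Lemma \ref{verif} is
$$D=C_0(p)\big[F(x)-e^{-\nu\zeta}(\zeta^\nu+F(x-\zeta))\big]+\big[C_0(r)-r+k\big].$$
Both brackets are non-negative, so $V\leq Z_0$. Moreover $D=0$ exactly when $r=r_*$ and $\zeta$ is the first block of an optimal schedule.

If $p\leq b(x)$, a schedule attaining $b(x)$ has $a_ip\leq a_1p\leq r_*$ for all $i$. Its ladder earns $\sum C_0(a_ip)=Z_0(x,p)$ and is optimal. By Lemma \ref{verif}, every optimal strategy then has $D_n=0$ at each trade. Together with \eqref{bellman} this gives the first two claims of (ii). Two consecutive sales at the same time would have revenues in the ratio $a_{i+1}/a_i<1$, which gives the third.

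Now let $p>b(x)$. Choose $b(x)<p_1<p<p_2$ with $xp_2<Z_0(x,p_2)$. By compactness there is $\delta>0$ such that $D(x,\cdot,\cdot)\geq\delta$ on $[p_1,p_2]\times[0,x]$ and $xp_2\leq Z_0(x,p_2)-\delta$. Let $\rho$ be the exit time of $S$ from $(p_1,p_2)$. Given a strategy, put $\tau=\tau_1\wedge\rho$ and apply Lemma \ref{verif} from time $\tau$, with $Z_0$ and with $xp$. The conditional payoff from $\tau$ onwards is at most $Z_0(x,S_\tau)$. It is at most $Z_0(x,S_\tau)-\delta$ if $\tau_1<\rho$ or $S_\tau=p_2$. Hence
$$V(x,p)\leq Z_0(x,p)-\delta\,\E\big[e^{-\beta\rho}1_{\{S_\rho=p_2\}}\big]<Z_0(x,p).$$

For (iii), if $p<b(x)$ then $D(x,p,\cdot)>0$, so $\mathcal MV\leq\mathcal MZ_0<Z_0=V$ at $(x,p)$. At $p=b(x)$ the optimal ladder trades at time zero, so $V\leq\mathcal MV\leq\mathcal MZ_0\leq Z_0=V$.
\end{proof}

Thus, as long as $p\leq b(x)$, a higher fee raises all trigger prices in proportion and changes no order size. Fees take exactly the fraction $1-1/\nu$ of the gross revenue.

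\section{Number of trades and regularity}

\subsection{Comparison of critical schedules}

Every schedule satisfies $a_i^\nu=e^{-\nu s_{i-1}}R(\zeta_i)-e^{-\nu s_i}L(\zeta_i)$, where $s_0=0$. For a critical schedule with total $x$ and last block $t$, the sum $\Phi=\sum a_i^\nu$ therefore telescopes. Moreover, the equations $L(\zeta_i)=R(\zeta_{i+1})$ say that all the partial derivatives $\partial\Phi/\partial\zeta_i$ are equal. Call their common value the \emph{slope} $\Phi'$. We obtain
\begin{equation}\label{slope}
\Phi=R(\zeta_1)-e^{-\nu x}L(t),\qquad\Phi'=\nu e^{-\nu x}L(t),\qquad\Phi'+\nu\Phi=\nu R(\zeta_1).
\end{equation}

We use the theorem of \citet{Danskin}: if $f(x,\xi)$ and $f_x(x,\xi)$ are continuous and $\xi$ ranges over a compact set, then $\max_\xi f$ is locally Lipschitz, and its right and left derivatives are the largest and smallest values of $f_x$ at maximizers. By the mean value theorem, limits of maximizers from the right attain the largest value, and limits from the left attain the smallest. We apply this with $\zeta_i=x\xi_i$. The one-sided derivatives of $F$, and of $F_n$ on $(0,X_n(1))$, are then the extreme slopes of the corresponding maximizers.

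\begin{lemma}\label{compare}
Two distinct critical schedules with the same total have distinct first blocks, both larger than $\theta$. If one has more blocks than the other, it has the smaller first block, and hence the larger value of $R(\zeta_1)$.
\end{lemma}
\begin{proof}
One of the two has at least two blocks, so the total and both first blocks exceed $\theta$. Let them be $(\zeta_i)_{i\leq n}$ and $(\zeta_i')_{i\leq n'}$. Suppose that $n'>n$ and $\zeta_1'\geq\zeta_1$. If $i<n$ and $\zeta_i'\geq\zeta_i$, then
$$R(\zeta'_{i+1})=L(\zeta_i')\leq L(\zeta_i)=R(\zeta_{i+1}).$$
Since $\zeta'_{i+1}>\theta$, this forces $\zeta'_{i+1}\geq\zeta_{i+1}$. By induction the primed schedule has the larger total, a contradiction.

If $\zeta_1'=\zeta_1$, it follows that $n'=n$. The first $n-1$ blocks then agree because $T$ is injective on $(\theta,1]$, and the last blocks agree because the totals do.
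\end{proof}

\subsection{Number of trades}

\begin{theorem}\label{count}
There are numbers $0=x_0<x_1<\cdots$, depending only on $\nu$, such that every optimal schedule for $x\in(x_{n-1},x_n)$ has $n$ blocks. Furthermore:
\begin{enumerate}
\item[(i)] For $x=n\zeta_*$ the only optimal schedule is $(\zeta_*,\dots,\zeta_*)$, and $F(x)=R(\zeta_*)(1-e^{-\nu x})$.
\item[(ii)] For every $x>0$, an optimal schedule has $\lfloor x/\zeta_*\rfloor$ or $\lceil x/\zeta_*\rceil$ blocks.
\item[(iii)] In an optimal schedule with $n$ blocks, $|\zeta_i-\zeta_*|\leq K_\nu(1-\zeta_*)^{n-i}$, where $K_\nu$ depends only on $\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
First, $X_m(t)\leq X_n(1)$ whenever $m\leq n$. For $t\geq\theta$ this follows from monotonicity. For $t<\theta$ we have
$$X_m(t)=t+X_{m-1}(T(t))\leq\theta+X_{m-1}(1)\leq X_m(1).$$
So the locally Lipschitz function $G=e^{\nu x}(F-F_n)\geq0$ is positive beyond $X_n(1)$. It vanishes on $[0,\theta]$. At almost every $x<X_n(1)$ with $G(x)>0$, Lemma \ref{compare} and \eqref{slope} give $G'(x)>0$. Hence $G$ cannot return to zero, and $\{F=F_n\}$ is an interval $[0,x_n]$ with $\theta\leq x_n\leq X_n(1)$.

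If $x>x_n$, every optimal schedule has more than $n$ blocks. If $x<x_n$, none has. Indeed, such a schedule would have a strictly larger slope than every maximizer for $F_n(x)$, by Lemma \ref{compare} and \eqref{slope}, and $F$ would exceed $F_n$ just to the right of $x$. Applying this to the tail of an optimal schedule for $x>x_{n+1}$ gives $x-\theta\geq x_n$. Thus $x_{n+1}\geq x_n+\theta$, and the first assertion follows.

Next let $I(t)=t^\nu/(e^{\nu t}-1)$, so that
$$a_i^\nu=I(\zeta_i)(e^{-\nu s_{i-1}}-e^{-\nu s_i}).$$
The derivative of $I$ has the sign of $1-e^{-\nu t}-t$. So $I$ has its unique maximum at $\zeta_*$, where it equals $R(\zeta_*)$. This proves (i). It also gives $x_{n-1}\leq n\zeta_*\leq x_n$ for every $n$, which proves (ii).

Finally, $T$ is a smooth increasing map of $[\theta,1]$ into itself with a single fixed point, so its iterates converge uniformly to $\zeta_*$. The rate in (iii) follows from $T'(\zeta_*)=R'(\zeta_*)/L'(\zeta_*)=1-\zeta_*\in(0,1)$.
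\end{proof}

\subsection{Regularity}

Let $\mathcal E$ be the set of inventories with more than one optimal schedule. By Theorem \ref{exact}, the regularity of $V$ below the boundary is that of $F$.

\begin{prop}\label{ties}
The set $\mathcal E$ is locally finite. Outside $\mathcal E$, the function $F$ is $C^1$ and $b$ is continuous. At each point of $\mathcal E$ both $F'$ and $b$ jump upwards. At every $n\zeta_*$ the boundary crosses the level $b_\infty=r_*e^{\zeta_*}/\zeta_*$ strictly downwards, and $b(x)\to b_\infty$ as $x\to\infty$.
\end{prop}
\begin{proof}
By Lemma \ref{compare} and \eqref{slope}, of two distinct optimal schedules the one with the smaller first block has the strictly larger slope. Since $e^t/t$ decreases on $(0,1]$, the statements on continuity and jumps follow from Danskin's theorem.

For local finiteness, fix $n\geq2$. The function $X_n$ is analytic near every point of $(0,1]$, and
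\begin{equation}\label{Xprime}
X_n'(t)=1+T'(t)X_{n-1}'(T(t)),\qquad X'_{n-1}\geq1\ \text{ on }[\theta,1].
\end{equation}
As $t\downarrow0$, $T'(t)$ tends to $-\infty$ if $\nu<2$ and to $0$ if $\nu>2$. If $\nu=2$, then $T$ is analytic at $0$. In all cases $X_n'$ has finitely many zeros. Apart from finitely many totals, the critical schedules with $n$ blocks thus form finitely many smooth branches, each parametrized by an interval of totals $x$. For two distinct branches \eqref{slope} gives
$$\frac d{dx}\big[e^{\nu x}(\Phi-\tilde\Phi)\big]=\nu e^{\nu x}\big(R(\zeta_1)-R(\tilde\zeta_1)\big)\neq0.$$
Their values agree at most once, so $\mathcal E\cap(x_{n-1},x_n)$ is finite.

Near $x=n\zeta_*$ the optimal schedules are close to $(\zeta_*,\dots,\zeta_*)$. They have no additional small block, since the block before it would be close to $T(0)=1$. Both $X_n$ and $T^{n-1}$ increase strictly near $\zeta_*$, so $b$ decreases strictly near $n\zeta_*$. The limit follows from Theorem \ref{count}.
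\end{proof}

\begin{theorem}\label{regular}
\begin{enumerate}
\item[(i)] If $\nu<2$, every $x_n$ with $n\geq1$ belongs to $\mathcal E$. The blocks of optimal schedules with at least two blocks are bounded away from zero, and both one-sided derivatives of $F$ are positive on $(0,\infty)$.
\item[(ii)] If $\nu\geq2$, then $x_1=1$ and $F'(1)=0$. The second block tends to zero as $x\downarrow1$.
\item[(iii)] The set $\mathcal E$ is empty if and only if every $X_n$ is strictly increasing on $[0,1]$. This fails for $\nu\leq2$ and holds for $\nu\geq5/2$. When it holds, each $x>0$ has exactly one critical schedule with total $x$, and for $n\geq1$
$$x_n=1+T(1)+\cdots+T^{n-1}(1),\qquad F'(x_n)=0.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) On $(0,1]$ we have $-L'(u)=u^\eta-\eta u^{\eta-1}(1-u)\leq1$. By \eqref{foc}, a last block $t$ that has a predecessor satisfies $R'(t)\leq1$. Since $R'(0+)=\infty$, such blocks are bounded away from zero. Letting $x$ tend to $x_n$ from both sides gives optimal schedules with $n$ and with $n+1$ blocks.

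A last block equal to $1$ is not optimal. Splitting it into $(1-h,h)$ changes \eqref{pair} by $e^{-\nu}h^\nu-O(h^2)$, which is positive for small $h$. By \eqref{slope}, all slopes are positive.

(ii) For $u,v>0$ with $u+v\leq1$, the inequality $e^{2v}<(1+v)/(1-v)$ gives $u^2e^{2v}+v^2<(u+v)^2$. So merging two consecutive blocks strictly increases $\sum a_i^2$. For $x\leq1$, a schedule with at least two blocks therefore has
$$\Big(\sum a_i^\nu\Big)^{1/\nu}\leq\Big(\sum a_i^2\Big)^{1/2}<xe^{-x}.$$
The single block is thus the unique optimum for $x\leq1$. Since $x_1\leq X_1(1)=1$ and $L(1)=0$, the claims follow.

(iii) Label the critical schedules by $n-1+t\in(0,\infty)$. Since $X_{n+1}(0)=X_n(1)$, the total is a continuous function of the label. If every $X_n$ increases strictly, this function is a bijection of $(0,\infty)$. Then $\mathcal E$ is empty, $x_n=X_n(1)$, and $F'(x_n)=0$ by \eqref{slope}.

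Conversely, if $\mathcal E$ is empty, the label of the optimal schedule is a continuous injective function of $x$ that tends to $0$ at $0$ and to $\infty$ at $\infty$. Its inverse is the total, which is therefore strictly increasing.

For $\nu<2$ the condition fails by (i). For $\nu=2$ we have $T'(0)=-1$, and \eqref{Xprime} gives $X_3'(0)=-T'(1)<0$. Appendix \ref{app} treats $\nu\geq5/2$.
\end{proof}

\section{Arbitrary initial price}

Above the boundary a ladder may sell many blocks at time zero. The next theorem bounds its loss independently of their number.

\begin{theorem}\label{twofees}
Under the assumptions of Section 2, for all $x,p>0$,
$$\bar V(x,p)\leq V(x,p)\leq\bar V(x,p)+2k.$$
In particular, with the same fee and impact, two models with the same $\nu$ have value functions that differ by at most $2k$.
\end{theorem}

Both $V$ and $\bar V$ are homogeneous of degree one in $(p,k)$, so we take $k=2$ in the proof. We identify a sale of size $\zeta$ with the \emph{window} $[c,d]$, $d=ce^\zeta$, through which it moves the price. Its net revenue is $c\zeta-2$. We look for a value per share whose integral dominates the net revenue of every window and nearly equals it on suitable windows.

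\subsection{A value per share}

For $u\geq2$ let
$$g(u)=u-2\sqrt u+\frac13+\frac1{16\sqrt u}.$$
This function is convex and increasing. Put $A=e^\zeta-1-\zeta$ and $H=e^{\zeta/2}-1$. Comparing Taylor coefficients gives $\zeta H\leq A$. Call a window \emph{balanced} if $\zeta\leq1$ and $\sqrt c=2H/A$, in which case $\zeta\sqrt c\leq2$. The function $2e^{\zeta/2}H/A$ tends to infinity as $\zeta\downarrow0$ and is less than $3$ at $\zeta=1$. Hence every $d\geq9$ is the top of a balanced window, and that window has $c\geq9/e$.

\begin{lemma}\label{window}
If $c\geq2$ and $0<\zeta\leq1$, then
$$\int_c^dg(u)\frac{du}u-(c\zeta-2)\geq0.$$
For a balanced window the left side is at most $\frac18(c^{-1/2}-d^{-1/2})$.
\end{lemma}
\begin{proof}
The left side equals
$$A\Big(\sqrt c-\frac{2H}A\Big)^2-\varepsilon+\frac18(c^{-1/2}-d^{-1/2}),\qquad\varepsilon=\frac{4H^2}A-2-\frac\zeta3.$$
Expanding,
$$A\varepsilon=\frac{\zeta^4}{144}+\frac{\zeta^5}{1440}+\sum_{n\geq6}\Big(2-2^{3-n}-\frac n3\Big)\frac{\zeta^n}{n!}.$$
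The coefficients in parentheses lie in $[-n/3,0]$, and $\frac13\sum_{n\geq5}1/n!<1/144$. Since $A\geq\zeta^2/2+\zeta^3/6$, it follows that $0\leq\varepsilon\leq\zeta^2/72$. This gives the second claim.

If $\zeta\sqrt c\leq3$, then $\frac18(c^{-1/2}-d^{-1/2})\geq3\zeta/(64\sqrt c)\geq\zeta^2/64$. If $\zeta\sqrt c>3$, the term containing the square is at least $A/\zeta^2\geq1/2$. Either bound exceeds $\varepsilon$.
\end{proof}

The function
$$h(u)=\nu g(u)-ug'(u)=\eta u-(2\nu-1)\sqrt u+\frac\nu3+\frac{2\nu+1}{32\sqrt u}$$
is convex in $\sqrt u$, is negative at $u=2$, and tends to infinity. It has a single zero $\hat p>2$ and increases beyond it. So $g(u)/u^\nu$ attains its maximum $K>0$ at $\hat p$. Define
$$\omega(u)=\begin{cases}Ku^\nu,&u\leq\hat p,\\ g(u),&u\geq\hat p,\end{cases}
\qquad Z_1(x,p)=\int_0^x\omega(pe^{-s})\,ds.$$
Then $0\leq\omega(u)\leq Ku^\nu$ everywhere, and $\omega\geq g$ on $[2,\infty)$.

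\begin{lemma}\label{upper}
$V\leq Z_1$.
\end{lemma}
\begin{proof}
We write $\omega$ as an expected function of the running maximum, a device from optimal stopping \citep{Mordecki,CST}. Let $h_+$ equal $h$ on $[\hat p,\infty)$ and $0$ below. It is non-negative and non-decreasing, and $\nu\omega-u\omega'=h_+$. By \eqref{passage}, the maximum of $Y$ up to an independent exponential time of rate $\beta$ is exponential with rate $\nu$. Hence
$$\omega(p)=\int_0^\infty e^{-\nu m}h_+(pe^m)\,dm=\frac\beta\nu\,\E\int_0^\infty e^{-\beta t}h_+\Big(\sup_{s\leq t}S_s\Big)dt.$$
By the Markov property,
$$\E[e^{-\beta v}\omega(S_v)]=\frac\beta\nu\,\E\int_v^\infty e^{-\beta t}h_+\Big(\sup_{v\leq s\leq t}S_s\Big)dt\leq\omega(p).$$
So $Z_1$ has the supermartingale property required in Lemma \ref{verif}.

The condition $D\geq0$ reads $\int_c^d\omega(u)\,du/u\geq c\zeta-2$. For $\zeta\leq1$ it is trivial if $c<2$, and follows from Lemma \ref{window} otherwise. For $\zeta>1$ it follows from the case $\zeta=1$ with the same $d$, because $\zeta e^{-\zeta}\leq e^{-1}$.
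\end{proof}

\subsection{Proof of Theorem \ref{twofees}}

Define the loss of a window by
$$\ell(c,d)=\int_c^d\omega(u)\frac{du}u-C(c\zeta).$$
It is non-negative because $C(c\zeta)\leq V(\zeta,d)\leq Z_1(\zeta,d)$. A partition of $[pe^{-x},p]$ into finitely many windows is a schedule, and its total loss is $Z_1(x,p)-\sum C(a_ip)$.

Cutting a window in two raises the total loss by at most $k$. Indeed, the new gross revenues satisfy $r_1+r_2\geq c\zeta$, and
$$C(r_1+r_2)\leq C(r_1)+r_2\leq C(r_1)+C(r_2)+k.$$
It therefore suffices to partition $(0,p]$ into a decreasing sequence of windows with total loss at most $k=2$. We then cut at $pe^{-x}$, discard the windows below, and obtain $\bar V\geq Z_1-2k\geq V-2k$.

We have $g(9)=161/48$, and $\nu_0:=9g'(9)/g(9)=25/14$ is the exponent for which $\hat p=9$. The sizes of balanced windows are bounded away from zero on bounded price ranges, so each descent by balanced windows below takes finitely many steps.

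\emph{Case 1: $\nu\geq\nu_0$.} Here $\hat p\leq9$. Since $g(u)/u^{\nu_0}$ is maximal at $9$, we have $\omega(u)\leq g(9)(u/9)^{\nu_0}$ for $u\leq9$. Descend from $p$ by balanced windows as long as the top is at least $9$, and partition the rest arbitrarily. We have $\omega=g$ above $9$, and $g>0$ on $[9/e,9]$. Using $C(r)\geq(r-2)^+$ and Lemma \ref{window}, the total loss is at most
$$\frac18\Big(\frac9e\Big)^{-1/2}+\int_0^9\omega(u)\frac{du}u\leq\frac{\sqrt e}{24}+\frac{161}{48}\cdot\frac{14}{25}<2.$$

\emph{Case 2: $\nu<\nu_0$.} Here $\hat p>9$. If $p\geq\hat p$, descend by balanced windows until one of them, $[c,d]$, contains $\hat p$. The earlier windows have total loss at most $1/24$. Continue with $[qc,qd]$ for $q=e^{-j\zeta}$, $j\geq0$. If $p<\hat p$, take a balanced window with $d=\hat p$ and use $q=(p/\hat p)e^{-j\zeta}$.

For $q\leq1$ we have $C(qr)\geq q^\nu(r-2)$. Lemma \ref{window} then gives
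$$\ell(qc,qd)\leq q^\nu\Big(\frac\zeta{16\sqrt c}+J\Big),\qquad J=\int_c^d(Ku^\nu-g(u))\frac{du}u.$$
Write $u=\hat pe^t$. The convex function $g$ lies above its tangent at $\hat p$, and $\nu<2$, so
$$Ku^\nu-g(u)\leq g(\hat p)\big(e^{\nu t}-1-\nu(e^t-1)\big)\leq\frac{\nu\eta}2g(\hat p)\cdot\begin{cases}t^2,&t\leq0,\\(e^t-1)^2,&t\geq0.\end{cases}$$
Put $t_-=\log(\hat p/c)$ and $t_+=\log(d/\hat p)$, so that $t_-+t_+=\zeta\leq1$. Since the window is balanced,
$$\eta g(\hat p)=\hat pg'(\hat p)-g(\hat p)\leq\sqrt{\hat p}\leq\frac{2e^{t_-/2}}\zeta.$$
Also $\int_0^{t_+}(e^t-1)^2dt\leq t_+^3\int_0^1(e^t-1)^2dt\leq0.76\,t_+^3$ and $e^{t_-/2}t_+\leq e^{t_-/2}(1-t_-)\zeta\leq\zeta$. Therefore
$$J\leq\frac\nu\zeta e^{t_-/2}\Big(\frac{t_-^3}3+0.76\,t_+^3\Big)\leq\nu\zeta(0.55\,t_-+0.76\,t_+)\leq0.76\,\nu\zeta.$$
Finally $1/(16\sqrt c)<0.04$ and $\nu\zeta<1.8$. Summing over $j$, the total loss is at most
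$$\frac1{24}+\frac{0.8\,\nu\zeta}{1-e^{-\nu\zeta}}\leq\frac1{24}+0.8\cdot2.2<2.$$
This completes the proof.\qed

\begin{remark}
For geometric Brownian motion with $\sigma>0$, an error of order $k$ cannot be avoided. The mechanism is the one found by \citet{DMV}.

Fix $x$ and $0<\delta<\theta/2$. As $p\to\infty$, $\bar V(x,p)/p\to1-e^{-x}$. So for large $p$, a schedule within $k$ of the supremum has all blocks below $\delta$. It also has some $a_ip\geq r_*$, since $C(r)\leq r/\nu$ for $r\leq r_*$. Merging such a block with a neighbour of revenue $r<r_*$ lowers the gross revenue by at most $2\delta r$, and so raises $\sum C(a_ip)$ by at least $(\theta-2\delta)r$. Repeating this shows that, for large $p$,
$$\bar V(x,p)=\max_n(w_np-nk),$$
where $w_n<1-e^{-x}$ is the maximum of $\sum a_i$ over at most $n$ blocks. This function has convex corners. At a corner, waiting until the price has moved by a small amount $y$ gains order $y$ and costs $O(y^2)$. Thus $V>\bar V$ there, and by homogeneity $\sup(V-\bar V)$ is a positive multiple of $k$.
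\end{remark}

\section{Example}

For general $\lambda$, the blocks are those of the inventory $\lambda x$ divided by $\lambda$, and the boundary is $\lambda b(\lambda x)$. For geometric Brownian motion the condition $\nu<2$ reads $\beta<2\mu+\sigma^2$.

The numerical example of \citet[Section 5.1]{Junca} has $\lambda=0.5$, $\mu=2$, $\sigma=1$, $\beta=4$ and $k=0.2$. Then
$$\nu=\frac{\sqrt{41}-3}2\approx1.70,\qquad r_*\approx0.485,\qquad\frac{\zeta_*}\lambda\approx1.38,\qquad\lambda b_\infty\approx0.70.$$
An investor who starts below the boundary plans about one order for every $1.38$ shares, and each sale raises $r_*$. Since $\nu<2$, the boundary has infinitely many upward jumps, and below each of them the value has a corner in the inventory. The initial state $(5,2)$ used in that example lies above the boundary. There Theorem \ref{twofees} shows that ladders come within $0.4$ of the value.

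\section{Conclusions}

With exponential impact and a price without upward jumps, execution with a fixed fee reduces to a deterministic choice of order sizes, each order being exercised as a perpetual call. The reduction is exact below the free boundary and costs at most two fees elsewhere. Below the boundary, the marginal value of a share vanishes at some inventory exactly when $\nu\geq2$.

Three questions remain open here: the exactly optimal strategy above the boundary, the best constant in Theorem \ref{twofees}, and the set of $\nu\in(2,5/2)$ for which the criterion in Theorem \ref{regular}(iii) holds.

\appendix
\section{Proof that $X_n$ is increasing for $\nu\geq5/2$}\label{app}

Here $\eta\geq3/2$. Let $u=T(t)=1-\delta$. From $u^\eta\delta=R(t)\leq\theta^\eta e^{-\eta}$ and $u>\theta$ we get $\eta\delta\leq\eta e^{-\eta}<1/2$. Both $\theta^\eta$ and $\eta e^{-\eta}$ decrease in $\eta$, so Bernoulli's inequality gives
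$$\eta\delta(1-\eta\delta)\leq\eta\theta^\eta e^{-\eta}<0.16.$$
Hence $\eta\delta<0.2$, and
$$|L'(u)|=u^\eta-\eta\delta u^{\eta-1}\geq1-2\eta\delta>0.6.$$
On $[\theta,1]$ we have $|R'|\leq e^{-\eta}<0.23$. On $[0,\theta]$,
$$0\leq R'(t)\leq\eta t^{\eta-1}e^{-(\eta+2)t}\leq\eta e^{1-\eta}\Big(\frac{\eta-1}{\eta+2}\Big)^{\eta-1}<0.35,$$
because both factors of the last expression decrease in $\eta$.

Since $T'(t)=R'(t)/L'(T(t))$, we have $0\leq T'\leq23/60$ on $[\theta,1]$. Thus $1\leq X_n'\leq60/37$ there, for every $n$. On $[0,\theta]$, equation \eqref{Xprime} gives $X_n'\geq1-\frac{35}{60}\cdot\frac{60}{37}>0$.

\end{document}
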